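# Uncapacitated Network Flow in Linear Expected Time for Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two strongly polynomial maximum-flow algorithms for networks whose edges have infinite capacity and whose vertices have real supplies and demands. Let the network have $n$ vertices, $m$ edges, and width $w$, and count additions and comparisons at unit cost. The first algorithm is Las Vegas and takes $O(m+nw^5\log^2 w)$ expected time, which is linear for every fixed width. The second is deterministic and takes $O(m+nw^3\log^2 n)$ time. For a minimum cut alone, the bounds are $O(m+nw^4\log w)$ and $O(m+nw^2\log n)$. Feder's bound for these networks is $O(wm\log K)$, for integer data and flow value $K$. The new bounds remove the dependence on $K$, at the price of a higher power of $w$.

**Key Words.** Network flow, Width, Strongly polynomial algorithms, Random sampling.

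## 1. Introduction.

Maximum flows can now be computed in close to linear time when the capacities are polynomially bounded integers. Chen *et al.* [4] obtained an $m^{1+o(1)}$ bound, and Wice [15] recently obtained $O((m+n)\log^{O(1)}(n+U))$ expected time for integer capacities up to $U$. The general strongly polynomial bound of King *et al.* [10] and Orlin [12] is $O(nm)$. This paper treats a class of networks in which linear time is possible, whatever the numbers are.

The class comes from Feder [7]. An *uncapacitated network* has supplies and demands at its vertices and no limits on its edges. Its *width* $w$ is the largest number of vertices none of which can reach another. For integer data, and given a cover by $w$ paths, Feder finds a maximum flow of value $K$ in $O(wm\log K)$ time [7, Theorem 4.1]. With the path-cover algorithm and sparsification of Cáceres *et al.* [3], this becomes $O(m+nw^2\log K)$. Even for constant width and polynomially bounded data, a factor $\log n$ remains.

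We prove that a maximum flow can be found in
$$O(m+nw^5\log^2 w)$$
expected time, for arbitrary real supplies and demands. The factor multiplying $n$ is polynomial in the width and depends on neither $K$ nor the size of the network. In particular, the bound is optimal for each fixed $w$. We also obtain a deterministic $O(m+nw^3\log^2 n)$ bound. A minimum cut takes $O(m+nw^4\log w)$ expected time, or $O(m+nw^2\log n)$ time deterministically. No path cover needs to be supplied.

These are results about narrow networks. The term $nw^5\log^2 w$ is smaller than $nw^2\log K$ once $\log K$ exceeds $w^3\log^2 w$; for wide networks with small numbers the general algorithms are preferable. Feder asked whether $K$ can be eliminated while keeping the factor $wm$. We obtain this for every fixed $w$, using randomization, but not uniformly in $w$. His theorem also has a version for capacitated networks of small cut width, which we use but do not improve.

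Several earlier results are close to ours. Dadush *et al.* [6] give strongly polynomial bounds of $n^{\omega+o(1)}$ for uncapacitated networks, where $\omega$ is the matrix-multiplication exponent, and $m^{1+o(1)}k$ for networks with a given tree decomposition of width $k$. Small width does not imply small treewidth: two paths joined by the edges $(u_i,v_i)$ and $(v_{i+k},u_i)$ can contain a $k\times k$ grid minor. The unweighted problem of finding a largest antichain takes $O(m+nw^2)$ time [3]. For weighted antichains one can combine the dynamic programming of Bonnet *et al.* [2] with the twin-width bound of Balabán and Hliněný [1]. Once a contraction sequence is available, that takes time linear in $n$ but exponential in $w$.

Our starting point is that a cut is specified by $w$ positions, one on each path of a cover. Clarkson [5] solves linear programs of small dimension by solving a sample and collecting the violated constraints, gaining one element of an optimal basis per round. We follow this scheme, with one difficulty to overcome. A cut that improves on the sample may need several new positions at once, so violations cannot be tested one position at a time. We instead adjust the costs until the sample has minimum cuts spread throughout the network. These divide the network into pieces whose size depends only on $w$. Inside the pieces we find a small set of positions that meets every improving cut.

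The pieces are handled by a variant of Feder's scaling algorithm. It uses Orlin's abundant edges and compact networks [12] (see also [6]) and a reachability structure like that of Tunç *et al.* [14]. We also use the monotonicity of minimizers on a lattice, due to Topkis [13], and a union bound of the kind used for sample compression [11].

Section 2 sets up the representation of cuts. Section 3 gives the scaling algorithm, and Section 4 the sampling algorithm. Section 5 passes from cuts to flows and ends with the main theorem. Section 6 has applications, and Section 7 lists open problems.

## 2. Closed Sets and Chain Systems.

An uncapacitated network is a directed graph $G=(V,E)$ with a real number $b(v)$ at each vertex, a supply if positive and a demand if negative. For $f:E\to\mathbb R_{\ge0}$, let $\partial f(v)$ be the outflow minus the inflow at $v$. We call $f$ a *flow* if each $\partial f(v)$ lies between $0$ and $b(v)$. Its *value* is the sum of $\partial f$ over the supply vertices.

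A vertex set $X$ is *closed* if no edge leaves it. The closed sets are the source sides of the finite cuts. The capacity of $X$ is the demand inside $X$ plus the supply outside $X$, which is the total supply minus $b(X)$. Thus a minimum cut is a closed set maximizing $b(X)$.

Real numbers will only be added, subtracted, and compared. These operations, the usual operations on $O(\log n)$-bit integers, and random bits have unit cost. We write $\log x$ for $\log_2\max(x,2)$.

We use four known results.

- A minimum cover of an acyclic graph of width $w$ by paths, which may overlap, has $w$ paths and can be found in $O(m+nw^2)$ time [3, Theorem 1.1].
- Given a path in a directed graph, one can find in linear time, for every vertex $v$, the first vertex of the path reachable from $v$ [7, Lemma 2.2].
- Suppose that a source-sink network has $m$ edges with integer or infinite capacities, and that at most $w$ edges cross any finite cut. Then a maximum flow, of value $K$, can be found in $O(wm\log K)$ time [7, Theorem 4.1].
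- A maximum flow in a $k$-vertex network with real capacities can be found in $O(k^3)$ time [9].

We first contract the strong components of $G$, adding up their values of $b$. This preserves the width. It is undone in linear time by routing along an in-tree and an out-tree of each component.

Next we find a minimum path cover, assign each vertex to one of its paths, and add edges joining consecutive vertices assigned to the same path. Flow on these edges can be moved back to the original paths in $O(nw)$ time. The vertices now form disjoint paths
$$v_{i,n_i}\to\cdots\to v_{i,2}\to v_{i,1}.$$
Among the edges from a vertex into a given path, we keep only the one whose head has the largest index. Reachability is unchanged and at most $nw$ edges remain. Finally we add one path with no vertices, and from now on let $w\ge2$ count it as well. All this takes $O(m+nw^2)$ time.

A *chain system* has $w$ disjoint, nonempty, linearly ordered sets $P_1,\dots,P_w$ of *positions*, a real cost $c(a)$ for each position, and a family of *cuts* $x\in P_1\times\dots\times P_w$. The family must be closed under coordinatewise minimum $\wedge$ and maximum $\vee$, and every position must occur in some cut. The *size* $N$ is the number of positions.

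We also regard a cut as a set of $w$ positions, and say that it passes *through* them. Its cost $c(x)$ is the sum of their costs, so
$$c(x\wedge y)+c(x\vee y)=c(x)+c(y).\tag{1}$$
A cheapest cut through $a$ is a *completion* of $a$. A cut $x$ is *$i$-optimal* if it is a completion of $x_i$.

A system is stored as a table giving the least cut $\operatorname{lo}(a)$ through each position $a$. If $x$ is a cut and $a\le x_i$ on $P_i$, then $\operatorname{lo}(a)\wedge x$ passes through $a$, so $\operatorname{lo}(a)\le x$. Conversely, a vector $x$ with $\operatorname{lo}(x_i)\le x$ for all $i$ is the join of these cuts, and is therefore a cut.

The system of our network has positions $(i,p)$ for $0\le p\le n_i$, with
$$c(i,p)=-\sum_{j\le p}b(v_{i,j}).$$
A closed set $X$ gives the cut that records how many vertices of each path lie in $X$. This cut costs $-b(X)$. Since $G$ is acyclic, $\operatorname{lo}(i,p)$ is the set reachable from $v_{i,p}$, or the empty set if $p=0$. Here $N=O(n)$, and the table takes $O(nw^2)$ time to compute.

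LEMMA 2.1. *Let $R$ be a set of positions that contains a cut. The cuts contained in $R$, with the positions that occur in them, form a chain system whose table can be computed in $O(w^2N)$ time.*

PROOF. Closure under $\wedge$ and $\vee$ is clear. Form a graph on $R\cup\{\bot\}$. Join each $a\in R$ to the next lower position of $R$ on its chain. For each $j$, also join $a$ to the lowest position of $R\cap P_j$ that is at least $\operatorname{lo}(a)_j$, or to $\bot$ if there is none.

If $x\subseteq R$ is a cut through $a$, then everything reachable from $a$ is a position at or below $x$. Conversely, if $a$ does not reach $\bot$, the highest positions it reaches form a cut $y\subseteq R$, by the criterion above. So $a$ occurs in a cut within $R$ exactly when it does not reach $\bot$ and $y$ passes through $a$. In that case $y$ is the least such cut. The graph has $O(wN)$ edges, and we need one linear-time pass for each chain and one for $\bot$. □

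We call this *restricting* to $R$. In particular, a completion of $a$ is a cheapest cut after the other positions of its chain have been removed.

For cuts $y\le y'$, the *box* $[y,y']$ is the system of cuts between them. Its positions are those between $y_i$ and $y'_i$ on each chain. Its table entries are $\operatorname{lo}(a)\vee y$, so it can be set up in $O(w)$ time per position.

A *ladder* is a sequence of cuts $y^1\le\dots\le y^r$. Its boxes are $[y^k,y^{k+1}]$ for $0\le k\le r$, where $y^0$ and $y^{r+1}$ are the least and greatest cuts of the system. On each chain the boxes overlap only at their ends. Hence any $h$ of them have total size at most $N+wh$.

LEMMA 2.2. *Given cuts $x^1,\dots,x^r$, let $y^k_i$ be the $k$th smallest of $x^1_i,\dots,x^r_i$. Then $y^1,\dots,y^r$ is a ladder with the same positions and the same total cost. It can be computed in $O(N+wr)$ time.*

PROOF. Apply a sorting network in which a comparator replaces $x,x'$ by $x\wedge x',x\vee x'$. This sorts every coordinate and produces only cuts. To compute the result, use counting sort on each chain. □

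LEMMA 2.3. *Let $\ell$ be a power of two. Suppose that a ladder of $i$-optimal cuts, possibly empty, misses no $\ell$ consecutive positions of $P_i$. It can be extended to a ladder of $i$-optimal cuts through all positions of $P_i$ by finding one completion in each of a sequence of boxes. These boxes lie within boxes of the given ladder and have total size at most $N\log\ell+w|P_i|$.*

PROOF. Let $a\in P_i$ be a missed position in the box $[y,y']$, and let $x$ be a completion of $a$. If $y$ is $i$-optimal, then $c(x\wedge y)\ge c(y)$, because $x\wedge y$ passes through $y_i$. By (1), $x\vee y$ is also a completion of $a$. If $y$ is the least cut, this is trivially true. The symmetric argument applies to $y'$. Hence a completion of $a$ within the box is a completion in the whole system.

In every box with missed positions of $P_i$, complete the middle one and insert the resulting cut into the ladder. After $\log\ell$ such passes nothing is missed. A pass that uses $h$ boxes has total size at most $N+wh$, and at most $|P_i|$ boxes are used altogether. □

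## 3. Cheapest Cuts and Disjoint Negative Cuts.

This section solves two problems on a chain system of size $N$ by one deterministic algorithm. The *minimization problem* asks for a cheapest cut. In the *packing problem* we are given a set $F$ of positions that contains no cut of negative cost. We must list negative cuts $x$ such that the sets $x\setminus F$ are pairwise disjoint and their union $Z$ meets every negative cut.

The set $Z$ starts empty and grows. Call a cut *wanted* if it is cheapest (for minimization), or if it is negative and disjoint from the current $Z$ (for packing).

We maintain a graph $H$ on the positions and one more vertex $t$, which is regarded as lying above the top of every chain. Let $a^+$ be the successor of position $a$. Initially $H$ has the edges $(a^+,a)$ and $(a,\operatorname{lo}(a)_j)$. Let $s$ be the lowest position of $P_1$. Every vertex reaches $s$, and $t$ reaches every vertex.

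Identify a cut $x$ with the set $U$ of positions at or below it. The cuts are then the nonempty closed sets of $H$ that omit $t$. As edges are added, a cut *survives* if it remains closed. We keep two invariants: every wanted cut survives, and no surviving cut passes through a position of $Z$. Observe that adding $(a,a^+)$ eliminates precisely the cuts through $a$.

Let $d(a)$ be $c(a)$ minus the cost of the preceding position, with $d(a)=c(a)$ at the bottom of a chain. Then $c(x)=d(U)$. A strong component of $H$ is *proper* if it omits $t$, and its *weight* is the sum of $d$ over it. For minimization we make one exception, and always give the component of $s$ weight zero. This shifts the costs of all surviving cuts equally. In either problem, $d(U)$ will denote the total weight of the components in $U$.

The algorithm stops when $s$ reaches $t$ or all proper components have weight zero. For packing, no wanted cut then remains, so $Z$ meets every negative cut. For minimization, $s$ never reaches $t$, and at the end all surviving cuts have equal cost. The component of $s$ is one of them, so it is a cheapest cut.

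*Maintaining reachability.* For each pair of chains $i,j$, each extended by $t$, we store pairs $(a,a')$ such that $a$ on chain $i$ reaches $a'$ on chain $j$. Such a pair implies every pair with a first entry at least as high and a second entry at least as low. We keep only pairs not implied by others. They increase in both coordinates, so they fit in one balanced search tree. In $O(\log N)$ time we can then find the highest vertex of a chain reachable from a given vertex, or the lowest that reaches it. Initially there are $O(wN)$ pairs.

An edge $(u,v)$ is skipped if $u$ already reaches $v$. For every other edge that we add, $v$ will already reach $u$. Each actual insertion therefore merges components, and there are at most $N$ insertions.

To insert $(u,v)$, find on each chain $i$ the lowest vertex $u_i$ that reaches $u$ and the highest vertex $v_i$ reachable from $v$. Store those pairs $(u_i,v_j)$ that are not yet implied, and delete the pairs they imply. The new component is the union of the intervals $[u_i,v_i]$.

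We keep one representative of each proper component, with $s$ representing its own. The representatives lie in one search tree per chain, and in a heap ordered by absolute weight. The merged components are found by listing the representatives in the intervals. Charging deletions to insertions, all this maintenance takes $O(w^2N\log N)$ time.

*The network of a phase.* Let $Q$ be the least power of two with $Q\ge(16N^3)^2$. The algorithm works in phases. At the start of a phase, let $\Delta>0$ be the largest absolute weight of a proper component, and put $\delta=\Delta/Q$. For each proper component $C$, let $z(C)$ be its weight divided by $\delta$ and rounded toward zero. Call $C$ *active* if $z(C)\ne0$.

The active components are read from the heap, and each $z(C)$ is found by binary long division in $O(\log N)$ additions and comparisons. We attach $z(C)$ to the representative of $C$ and keep it fixed throughout the phase. Every surviving cut satisfies
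$$|d(U)-\delta z(U)|\le N\delta.\tag{2}$$

We build a capacitated network $D$. Its *main vertices* are the source $s$, the sink $t$, and the active representatives. For each chain, $D$ has a path from $s$ to $t$ through the active representatives on that chain other than $s$, in increasing order. The first edge of the path has capacity $NQ$, or $NQ+z(s)$ for chain 1. On passing a representative $r$, the capacity changes by $z(r)$. All these capacities are integers in $[0,2NQ]$.

We add the reverse of each of these edges with infinite capacity. We also add an infinite edge from each active representative to the last vertex of each path that it reaches in $H$. The following property then holds, and will be maintained:

(R) One main vertex reaches another through infinite edges of $D$ if and only if it does so in $H$.

The packing algorithm will add auxiliary vertices to $D$. Each vertex of $D$ stands for a vertex of $H$, and each infinite edge stands for a path in $H$. A surviving cut $U$ therefore defines a cut of $D$. No infinite edge leaves it, and exactly one edge of each of the $w$ paths does. Its capacity is
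$$\tau+z(U),\qquad\text{where }\tau=wNQ.$$

Conversely, let $T$ be the source side of a finite cut of $D$. Let $U$ be the set reachable in $H$ from the main vertices of $T$. By (R), $U$ is a surviving cut with the same main vertices, so it has the same capacity. It can be computed in $O(w^2\log N)$ time from the last vertex of $T$ on each path.

Given a flow in $D$, write $\operatorname{res}(U)$ for the residual capacity of a surviving cut, that is, its capacity minus the flow value. We next find a flow such that
$$\operatorname{res}(U)\le3N\quad\text{for every wanted cut }U.\tag{3}$$

*The flow for minimization.* We take a maximum flow, using Feder's algorithm. Its value is $\tau+z(U_0)$ for some surviving cut $U_0$. A cheapest cut $U$ has $d(U)\le d(U_0)$, so $z(U)\le z(U_0)+2N$ by (2). This gives (3).

*The flow for packing.* Here we prescribe the flow value and eliminate the cuts that obstruct it. Put
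$$\mu_j=\lfloor(\tau-N)/2^j\rfloor,\qquad \nu_j=\max(0,\mu_j-w).$$
At scale $j$, the finite capacities are divided by $2^j$ and rounded down, and we construct an integer flow of value $\nu_j$. Start with the zero flow at the least $j$ with $\mu_j=0$. To pass from scale $j+1$ to scale $j$, double the flow and augment by one unit at a time. Since $\mu_j-2\mu_{j+1}\in\{0,1\}$, we have $0\le\nu_j-2\nu_{j+1}\le w+1$. So there are $O(w\log N)$ augmentations in the phase.

Suppose that a search for an augmenting path is stuck, having reached a set $T$. Compute the corresponding surviving cut $U$. The $w$ edges leaving $T$ are saturated and no flow enters $T$. Their scaled capacities thus add up to less than $\nu_j$. It follows that $\nu_j>0$ and
$$\tau+z(U)<2^j(\nu_j+w)=2^j\mu_j\le\tau-N.$$
By (2), the cut is negative. It therefore has a position outside $F$, and as a surviving cut it has none in $Z$. We put it on our list.

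For each position $a\notin F$ of this cut, we add $a$ to $Z$ and $(a,a^+)$ to $H$. We then add to $D$ an auxiliary vertex standing for $a$. It receives an infinite edge from the first vertex of each path that reaches $a$ in $H$. It sends an infinite edge to the last vertex of each path that $a$ now reaches. Every new connection in $H$ passes through $a$, so this restores (R).

We resume the search from where it stopped, including any new vertex with a reached in-neighbor. If it is stuck again, we repeat the step. Since $Z$ grows each time, the search eventually reaches $t$.

The final flow has value $\nu_0=\tau-N-w$. A wanted cut has $z(U)\le N$ by (2), and so $\operatorname{res}(U)\le2N+w\le3N$. This gives (3).

*The end of a phase.* In both problems, we add to $H$ every residual edge of $D$ with residual capacity greater than $3N$. By (3), none of them leaves a wanted cut, so the invariants are preserved. The two ends of any edge of $D$ are already connected in $H$ in at least one direction. Hence each added edge is skipped or merges components, as promised.

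LEMMA 3.1. *After a phase, every proper component has absolute weight at most $\Delta/\sqrt Q$.*

PROOF. The network $D$ has at most $2(N+w)+wN+2wN\le5N^2$ edges. If $U$ survives the phase, each of them contributes at most $3N$ to $\operatorname{res}(U)$. Thus $0\le\operatorname{res}(U)\le15N^3$.

Let $C$ be a proper component, after the phase, that omits $s$. Let $U$ be the set reachable from $C$. Both $U$ and $U\setminus C$ are surviving cuts. Their $z$-values differ by at most $15N^3$, so (2) gives $|d(C)|\le(15N^3+2N)\delta$.

The component of $s$ has weight zero in the minimization problem. In the packing problem, if it is proper, it is itself a surviving cut $U$, with $z(U)=\operatorname{res}(U)-N-w$. Its absolute weight is at most $(15N^3+3N)\delta$. Both bounds are at most $16N^3\delta\le\Delta/\sqrt Q$. □

An active component has absolute weight at least $\Delta/Q$, and its weight is constant as long as it exists. By the lemma it is active in at most three phases. Only $O(N)$ components ever exist, so the numbers of active components add up to $O(N)$ over all phases.

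Consider a phase with $k\ge1$ active components that adds $k'$ positions to $Z$. Its network has $O(w(k+k'))$ edges. Building it and testing the residual edges take $O(\log N)$ time per edge. The flow computation takes $O(w\log N)$ time per edge. At most $k'$ cuts are listed, at $O(w^2\log N)$ each. The phase therefore takes $O(w^2(k+k')\log N)$ time, apart from the maintenance counted earlier. The numbers $k'$ add up to at most $N$. We have proved:

THEOREM 3.1. *On a chain system with $w$ chains and size $N$, the minimization and packing problems can be solved deterministically in $O(w^2N\log N)$ time.*

## 4. Completions by Sampling.

We now remove the factor $\log N$ by applying Theorem 3.1 only to systems whose size is bounded in terms of $w$. Let $q\ge2$ be the least power of two with $q\ge48w^3(w+2)\log q$, and let $\ell=q^{w+2}$. Then $q$ is polynomial in $w$, and
$$q\ge48w^3\log\ell,\qquad w\le\log\ell=O(w\log w).\tag{4}$$

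The problem that we solve recursively is the following. We are given a system of size $N$ and a set $A$ of at most $\lceil N/\ell\rceil$ positions on one chain, say $P_1$. We must find a completion of every position in $A$.

Assume that $A$ is nonempty. We first remove the positions of $P_1\setminus A$ by Lemma 2.1, which does not affect cuts through $A$. We keep $N$ as an upper bound on the size. If $N\le\ell$, then $A$ is a single position, and Theorem 3.1 finishes in $O(w^2N\log\ell)$ time.

Suppose then that $N>\ell$. The *marks* are all positions of $P_1=A$ and, on every other chain, the first position, the last position, and every $\ell$th position. Their number is at most $3N/\ell+2(w-1)\le3wN/\ell$. Put
$$\beta=3w^2N/\ell\le N/q.$$
We maintain a set $W$ of positions. Initially it is the union of the cuts $\operatorname{lo}(a)$ over all marks $a$, and so has size at most $\beta$. The algorithm repeats the following round.

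1. Choose each position independently with probability $1/q$, obtaining a set $S$. If $|S|>4N/q$, abandon the round. Otherwise let $R=W\cup S$.
2. Set $c'=c$. For $i=1,\dots,w$ in turn, do the following. For every mark $a\in P_i$, find a cut $x(a)\subseteq R$ through $a$ of least $c'$-cost, and subtract this cost from $c'(a)$. At the end, let $B$ be the union of all the cuts $x(a)$.
3. Sort the cuts $x(a)$ into a ladder $y^1,\dots,y^r$ by Lemma 2.2. In each box $[y^k,y^{k+1}]$, $1\le k<r$, solve the packing problem for the costs $c'$, taking for $F$ the positions of $W\cup B$ in the box. Let $Z$ be the union of the resulting sets.
4. If $|Z|\le N/q$, the round is *successful*, and we add $Z$ to $W$.

After $w$ successful rounds we stop. For each $a\in A$ we return the cut of least $c$-cost among those that served as $x(a)$.

The cuts sought in step 2 exist, since $\operatorname{lo}(a)\subseteq W$. Every cut passes through exactly one mark of $P_1$. So after $i=1$, all cuts within $R$ have nonnegative $c'$-cost. Later values of $i$ only lower costs, and they preserve nonnegativity because a cut has just one position on $P_i$. Each $x(a)$ has cost zero once $a$ has been treated, and therefore keeps cost zero.

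The cuts $y^k$ lie within $B\subseteq R$ and have total cost zero, so each has cost zero. Since $W\cup B\subseteq R$, the packing problems satisfy their hypothesis. The ladder passes through every mark. Hence $y^1$ and $y^r$ are the least and greatest cuts, and each box has size at most $w(\ell+1)$.

A position outside $B$ lies in only one box. Thus $Z$ is a disjoint union of nonempty sets $x\setminus(W\cup B)$, where each $x$ is a cut with $c'(x)<0$.

LEMMA 4.1. *The set $Z$ meets every cut $x$ of the whole system with $c'(x)<0$.*

PROOF. For $1\le k<r$, let $x^k=(x\vee y^k)\wedge y^{k+1}$, a cut in the $k$th box. Fix a chain $i$, and choose $h$ with $y^h_i\le x_i\le y^{h+1}_i$. Then $x^k_i$ equals $y^{k+1}_i$ for $k<h$, equals $x_i$ for $k=h$, and equals $y^k_i$ for $k>h$. Adding over the chains,
$$\sum_{k=1}^{r-1}c'(x^k)=c'(x)+\sum_{k=2}^{r-1}c'(y^k)=c'(x).$$
Some $x^k$ is therefore negative, and has a position in $Z$. This position is outside $B$, so it belongs to neither $y^k$ nor $y^{k+1}$. It must belong to $x$. □

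LEMMA 4.2. *The algorithm returns a completion of every $a\in A$.*

PROOF. Fix a completion $x^*$ of $a$. Consider a successful round in which $c(x(a))>c(x^*)$. Step 2 subtracts $c(x(a))$ from the cost of $a$, and raises no cost outside $P_1$. Hence
$$c'(x^*)\le c(x^*)-c(x(a))<0.$$
By Lemma 4.1, the round adds a new position of $x^*$ to $W$. Since $a\in W$ from the start, this can happen at most $w-1$ times. So $x(a)$ is a completion in at least one of the $w$ successful rounds. □

LEMMA 4.3. *Whatever happened in earlier rounds, a round is successful with probability at least $1/2$.*

PROOF. The set $W$ is fixed before $S$ is drawn. By Markov's inequality, the round is abandoned with probability at most $1/4$.

Call a set $B'$ of positions *admissible* if $|B'|\le\beta$ and every mark lies on a cut within $B'$. Let $c_{B'}$ be the cost function produced by step 2 with $B'$ in place of $R$. It depends only on $B'$, since only the minimum values enter into it.

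The set $B$ produced by the round is admissible. It lies within $R$ and contains every minimizer $x(a)$. By induction on $i$, the minima over $B$ and over $R$ agree, so $c'=c_B$.

Call an admissible $B'$ *heavy* if there are more than $N/(wq)$ cuts $x$ with $c_{B'}(x)<0$ whose sets $x\setminus(W\cup B')$ are nonempty and pairwise disjoint. Fix such a family for every heavy $B'$, independently of $S$. Each of its sets lies within $S$ with probability at least $q^{-w}$, and these events are independent. The probability that none of them lies within $S$ is at most
$$\exp\left(-\frac{N}{wq^{w+1}}\right)=\exp\left(-\frac qw\cdot\frac N\ell\right).$$
The number of admissible sets is at most
$$(eN/\beta)^\beta\le\ell^{\beta}=\exp\left(3w^2\ln\ell\cdot\frac N\ell\right).$$
By (4) and $N>\ell$, the product of these two bounds is less than $1/4$. So with probability more than $3/4$, every heavy $B'$ has a $c_{B'}$-negative cut within $W\cup B'\cup S$.

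Suppose that this happens and that the round is not abandoned. Then $B$ is not heavy, because $W\cup B\cup S=R$ contains no $c'$-negative cut. Step 3 therefore lists at most $N/(wq)$ cuts, and $|Z|\le N/q$. □

It remains to implement step 2 and bound the time. We have
$$|R|\le\beta+wN/q+4N/q\le4wN/q.$$
Restrict the system to $R$, and let $N'\le|R|$ be the new size. The marks may be too dense in this system for a single recursive call, so we complete all positions of $P_i$ in two stages.

First we recursively complete every $\ell$th position of the restricted chain, and sort the resulting cuts by Lemma 2.2. The sorted cuts pass through the same positions of $P_i$, one each, and have the same total cost. They are therefore still $i$-optimal. Then we apply Lemma 2.3, finding each single completion by a recursive call.

For one chain, the calls have total size at most $N'+N'\log\ell+wN'\le3N'\log\ell$. For a whole round, their total size is at most
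$$12w^2N\log\ell/q\le N/(4w),$$
by (4).

The boxes of step 3 have total size at most $N+\beta\le2N$, and each has size at most $w(\ell+1)$. By Theorem 3.1 they take $O(w^2N\log\ell)$ time. This also covers sampling, restricting, sorting, and setting up the recursive calls. So for some constant $\gamma$, both the base case and the nonrecursive work of a round take at most $\gamma w^2N\log\ell$ time.

Let $\alpha=4\gamma w^3\log\ell$. Assume inductively that every smaller instance takes expected time at most $\alpha$ times its size. Given the past, a round then takes expected time at most
$$\gamma w^2N\log\ell+\alpha N/(4w)=\alpha N/(2w).$$
By Lemma 4.3, the expected number of rounds is at most $2w$. The expected total is thus at most $\alpha N$, which completes the induction.

THEOREM 4.1. *In a chain system with $w$ chains and size $N$, completions of any $\lceil N/\ell\rceil$ or fewer positions on one chain can be found by a Las Vegas algorithm in $O(Nw^4\log w)$ expected time.*

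## 5. From Minimum Cuts to Maximum Flows.

We return to the system of the network, and identify cuts with closed sets of $G$. The empty path gives a chain with a single position, whose completion is a cheapest cut $X^*$. It can be found by Theorem 3.1 or Theorem 4.1. Let $\lambda=c(X^*)=-b(X^*)$.

To obtain a flow, we lower the costs until every position lies on a cheapest cut. The network will then separate into layers of at most $w$ vertices.

We maintain costs $c'\le c$, initially equal to $c$, under which every cut costs at least $\lambda$. A cut of $c'$-cost $\lambda$ is *tight*. To *tighten* some positions of one chain, take a completion $x(a)$ of each under $c'$, and subtract $c'(x(a))-\lambda$ from $c'(a)$. All their completions become tight, no cut falls below $\lambda$, and tight cuts stay tight.

First, for each chain in turn, we tighten every $\ell$th position using Theorem 4.1. This takes $O(Nw^5\log w)$ expected time. We sort the completions into a ladder. Its cuts are tight, since each costs at least $\lambda$ and the total is unchanged. Its boxes have size at most $w(\ell+1)$.

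Second, for each chain $i$ in turn, we extend the ladder by Lemma 2.3 and then tighten all of $P_i$. The lemma applies because tight cuts are $i$-optimal. Afterward every cut of the ladder is again tight. Each single completion is found by Lemma 2.1 and Theorem 3.1, at a cost of $O(w^2\log\ell)$ per position of its box. The total is
$$O\Bigl(\sum_i(N\log\ell+w|P_i|)\,w^2\log\ell\Bigr)=O(Nw^3\log^2\ell)=O(Nw^5\log^2w).$$
The deterministic algorithm omits the first stage. It starts the second with the empty ladder, with $\ell$ replaced by the least power of two above $N$, and takes $O(Nw^3\log^2N)$ time.

LEMMA 5.1. *Given $X^*$, the costs $c'$, and a ladder of $O(n)$ tight cuts through all positions, a maximum flow can be found in $O(nw^2)$ time.*

PROOF. Since no position is missed, the ladder is a sequence of closed sets $\emptyset=Y_1\subseteq\dots\subseteq Y_r=V$, and each layer $L_k=Y_{k+1}\setminus Y_k$ has at most one vertex on each path. Define
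$$b'(v_{i,p})=c'(i,p-1)-c'(i,p).$$
Every closed set $X$ has $b'(X)=c'(\emptyset)-c'(X)=\lambda-c'(X)\le0$, with equality on the ladder. Thus $b'(L_k)=0$. If $T$ is closed in the subgraph induced by $L_k$, then $Y_k\cup T$ is closed in $G$, so $b'(T)\le0$.

By the max-flow min-cut theorem, a maximum flow for $b'$ within $L_k$ saturates all its supplies and demands. We compute these flows in $O(\sum_k|L_k|^3)=O(nw^2)$ time. Together they have net outflow $b'$.

Let $\sigma=c-c'\ge0$. For $1\le p<n_i$, add $\sigma(i,p)$ on the edge $(v_{i,p+1},v_{i,p})$, and call the result $f$. We have
$$b(v_{i,p})-b'(v_{i,p})=\sigma(i,p-1)-\sigma(i,p).$$
So the excess $\operatorname{ex}=b-\partial f$ consists only of a term $\sigma(i,0)$ at $v_{i,1}$ and a term $-\sigma(i,n_i)$ at $v_{i,n_i}$, for each nonempty path. The positive excesses add up to at most
$$\sum_i\sigma(i,0)=c(\emptyset)-c'(\emptyset)=-\lambda=b(X^*).$$
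On the other hand, $\operatorname{ex}(X^*)$ equals $b(X^*)$ plus the amount of $f$ entering $X^*$. It follows that nothing enters $X^*$, that $\partial f\le b$ on $X^*$, and that $\partial f\ge b$ elsewhere.

Now visit the vertices of $X^*$ in reverse topological order. Whenever $\partial f(v)<\min(b(v),0)$, reduce $f$ on the edges into $v$ until equality holds. This is possible, since removing all inflow would make $\partial f(v)\ge0$. The only other effect is to lower $\partial f$ at vertices of $X^*$ not yet visited. At the end, $\min(b,0)\le\partial f\le b$ on $X^*$.

Symmetrically, visit the other vertices in topological order, reducing the outflow whenever $\partial f(v)>\max(b(v),0)$. This gives $b\le\partial f\le\max(b,0)$ outside $X^*$.

The result is a flow that saturates the demands inside $X^*$ and the supplies outside it, and sends nothing between the two sides. Its value is the capacity of $X^*$, so it is maximum. □

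Finally we check the size of the numbers. If the costs in a call of Section 4 are at most $\Gamma$ in absolute value, then step 2 keeps them below $3w\Gamma$. The recursive calls are smaller by a factor of at least $4w$. So the product of $\Gamma$ and the size does not grow in the recursion. In the present section, $\sigma(a)\le c(x)-\lambda$ for any cut $x$ through $a$. Section 3 enlarges numbers only by polynomial factors.

Every real number computed is thus an integer combination of the data, of absolute value at most $n^{O(1)}\max_v|b(v)|$. For rational data the algorithms use polynomial space, and so they are strongly polynomial. Adding the preprocessing of Section 2 gives our main result.

THEOREM 5.1. *In an uncapacitated network with $n$ vertices, $m$ edges, width $w$, and real supplies and demands, a maximum flow can be found by a Las Vegas algorithm in $O(m+nw^5\log^2w)$ expected time, and deterministically in $O(m+nw^3\log^2n)$ time. A minimum cut can be found in $O(m+nw^4\log w)$ expected time, and deterministically in $O(m+nw^2\log n)$ time.*

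## 6. Applications to 2-Satisfiability and Antichains.

Feder [7, Section 7] calls a 2-SAT instance *bipartite* if its literals can be split into two classes so that every clause, and every complementary pair, has one literal in each class. He reduces the minimum-weight problem for such an instance to one uncapacitated flow problem, on the part of the implication graph induced by one class. No implication joins the two classes, so the width does not increase. He also shows how a maximum flow gives, in linear time, a 2-SAT instance whose solutions are exactly the optimal ones. Neither step needs integer weights. Hence:

THEOREM 6.1. *Consider a bipartite 2-SAT instance with $n$ variables, $m$ clauses, nonnegative real weights, and an implication graph of width $w$. A minimum-weight solution, and a 2-SAT description of all such solutions, can be found in $O(m+nw^5\log^2w)$ expected time.*

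Next let $G$ be acyclic, with nonnegative vertex weights. Replace each vertex $v$ by an edge $(v'',v')$, and each edge $(u,v)$ by $(u',v'')$. Give $v'$ a supply and $v''$ a demand, both equal to the weight of $v$. A path cover of $G$ gives a path cover of the new graph, so the width does not increase.

For a closed set $X$, the vertices $v$ with $v'\in X$ and $v''\notin X$ form an antichain of weight $b(X)$. Every antichain arises in this way, from the set reachable from its vertices $v'$. Hence:

THEOREM 6.2. *In an acyclic graph with $n$ vertices, $m$ edges, width $w$, and nonnegative real weights, a maximum-weight antichain can be found in $O(m+nw^4\log w)$ expected time.*

Long and narrow networks also arise from integer programs with monotone two-variable constraints. In the reduction of Hochbaum and Naor [8], each variable becomes a path with one vertex per value. The width is then at most the number of variables, however large their ranges are.

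## 7. Conclusion and Open Problems.

For uncapacitated networks of fixed width, maximum flow takes linear expected time, and the constant is polynomial in the width. The exponent can probably be lowered. In the minimum-cut bound, a factor $w^2$ comes from scaling, a factor $w$ from the number of rounds, and a factor $w\log w$ from the logarithm of the box size. The boxes are large because a sample contains a given cut with probability only about $q^{-w}$. A natural goal is $O(m+nw^2)$, the bound of [3] for unweighted antichains.

We do not know whether $O(m+nw^{O(1)})$ time can be achieved deterministically. Randomness is needed only for Lemma 4.3. Nor do we know whether such a bound holds for all capacitated networks of cut width $w$, where the finite edges need not be arranged in chains.

## References

[1] J. Balabán and P. Hliněný, Twin-width is linear in the poset width, arXiv:2106.15337 (2021).

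[2] É. Bonnet, C. Geniet, E. J. Kim, S. Thomassé, and R. Watrigant, Twin-width III: max independent set, min dominating set, and coloring, arXiv:2007.14161 (2020).

[3] M. Cáceres, M. Cairo, B. Mumey, R. Rizzi, and A. I. Tomescu, Minimum path cover in parameterized linear time, arXiv:2211.09659 (2022).

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. 63rd IEEE Symp. on Foundations of Computer Science* (2022), pp. 612–623.

[5] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. Assoc. Comput. Mach.*, **42** (1995), 488–499.

[6] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, From incremental transitive cover to strongly polynomial maximum flow, arXiv:2510.20368 (2025).

[7] T. Feder, Network flow and 2-satisfiability, *Algorithmica*, **11** (1994), 291–319.

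[8] D. S. Hochbaum and J. Naor, Simple and fast algorithms for linear and integer programs with two variables per inequality, *SIAM J. Comput.*, **23** (1994), 1179–1192.

[9] A. V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.*, **15** (1974), 434–437.

[10] V. King, S. Rao, and R. E. Tarjan, A faster deterministic maximum flow algorithm, *J. Algorithms*, **17** (1994), 447–474.

[11] N. Littlestone and M. K. Warmuth, Relating data compression and learnability, Manuscript (1986).

[12] J. B. Orlin, Max flows in $O(nm)$ time, or better, *Proc. 45th ACM Symp. on Theory of Computing* (2013), pp. 765–774.

[13] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.*, **26** (1978), 305–321.

[14] H. C. Tunç, A. P. Deshmukh, B. Çirisci, C. Enea, and A. Pavlogiannis, CSSTs: a dynamic data structure for partial orders in concurrent execution analysis, *Proc. ASPLOS* (2024), arXiv:2403.17818.

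[15] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496 (2026).
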